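# The Limits of Fast Prediction via Reflection Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahmanian, Helmbold and Vishwanathan predict permutations and Huffman trees by passing a canonical object through a fixed sequence of $O(n\log n)$ reflections, each applied with an independent probability. This avoids the decomposition step of Component Hedge. For permutations, the method covers losses that are linear in the position vector. We determine the cost of extending it to losses that are linear in the permutation matrix.

The Birkhoff polytope has only $n^2$ facets, yet $\Theta(n2^n)$ reflections are necessary and sufficient. The lower bound allows any hyperplanes, any number of extra dimensions, and arbitrary affine maps between the reflections. With $2^{o(n)}$ reflections, the regret over $T$ trials is $(1-o(1))nT$, essentially the largest possible. An exponential bound remains when the outputs need only be doubly stochastic. This extends the known lower bounds for the assignment problem from monotone circuits to a class of circuits with subtraction. Finally, replacing the reflections by independent row swaps gives the optimal competitive ratio $(1+o(1))n^2/4$, which is already attained without randomness.

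## 1 Introduction

An online learner for a combinatorial class often maintains a point in the convex hull of the class, and must then draw a random object with that mean. The usual method writes the point as a convex combination of objects, from scratch, in every trial.

The XF-Hedge algorithm of Rahmanian, Helmbold and Vishwanathan [15] has a more direct procedure, called Fast-Prediction. When the extended formulation is built from reflection relations, the weight vector supplies a probability for each reflection, and the learner tosses one coin per reflection. The sequence of reflections never changes. For permutations it comes from a sorting network.

This is carried out in [15] for the *first order* representation of permutations, as vectors of positions. The authors note that the *second order* representation of Helmbold and Warmuth [7] supports more general losses, and they ask which further classes and losses their framework can handle. We study the second order game.

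> **Prediction Game 1.** Let $\mathcal H$ be the set of $n\times n$ permutation matrices. In trial $t=1,\dots,T$:
> 1. The **learner** draws $\hat h_t\in\mathcal H$.
> 2. The **adversary** reveals a matrix $\ell_t\in[0,1]^{n\times n}$.
> 3. The **learner** is charged $\mathbb E[\hat h_t\cdot\ell_t]$.
>
> The regret is the total charge minus $L^*=\min_{h\in\mathcal H}\sum_t h\cdot\ell_t$.

This game looks like an easy case for the framework. The convex hull $\mathcal V$ of $\mathcal H$, the Birkhoff polytope, has a small description, and efficient learners with small regret are known. We show that Fast-Prediction nevertheless cannot be made efficient for it.

**Contributions:**

1. <u>A tight bound on the number of reflections.</u> A fixed sequence of reflections that generates exactly the permutation matrices has length at least $(\frac1{32}-o(1))n2^n$. Length $n2^{n-1}$ suffices (Theorem 5). Subexponential length forces nearly maximal regret (Theorem 6).

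2. <u>A structure theorem in the presence of cancellation.</u> Reflections can undo one another, as the comparators of a sorting network do. We prove that on permutation matrices, $m$ reflections still produce only $O(mn)$ different ways of splitting the problem into independent subproblems (Theorem 4).

3. <u>An exponential bound for fractional outputs.</u> If the outputs need only lie in $\mathcal V$, then $2^{\Omega(n)}$ reflections are still required (Theorem 7). This limits the construction method of Kaibel and Pashkovich [11], and gives a lower bound for circuits with subtraction (Corollary 8).

4. <u>The optimal competitive ratio of independent swaps.</u> Swapping two rows of a matrix is not a reflection through a hyperplane, so it needs a separate argument. No network of such swaps, of any length, improves asymptotically on deterministic prediction (Theorem 9).

**Paper Outline:** Section 2 reviews earlier work. Section 3 defines the model and states the structure theorem. Section 4 gives the lower bounds for reflections, and Section 5 treats row swaps. Section 6 compares the results and lists open questions. Appendix A summarizes the notation, and the remaining appendices contain the proofs.

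## 2 Background

**Learning Assignments:** PermELearn [7] maintains a doubly stochastic matrix and samples from a decomposition of it. With a tuned learning rate, its regret in Prediction Game 1 is $O(\sqrt{L^*n\log n}+n\log n)$. Component Hedge [12] extends this approach to other polytopes. Our lower bounds concern the sampling mechanism of [15], and they do not apply to learners that recompute a decomposition.

**Reflection Relations:** A reflection relation sends a point on one side of a hyperplane to any point of the segment between it and its mirror image. Kaibel and Pashkovich [11] compose these relations with affine maps to obtain extended formulations. Their examples include Goemans's formulation of the permutahedron [4] and a formulation of the Huffman polytope, both of size $O(n\log n)$. Extension complexity bounds the number of reflection relations from below, but for $\mathcal V$ this cannot give more than $n^2$.

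**Monotone Circuits:** The closest lower bounds are for circuits without subtraction. Jerrum and Snir [9] proved that a monotone circuit for the permanent needs $n(2^{n-1}-1)$ product gates, and their result also covers tropical circuits for the assignment problem. Hertrich and Stargalla [8] recently proved an exponential bound for the Birkhoff polytope when multiplication by positive constants is allowed as well. Jukna and Seiwert [10] study approximation by tropical circuits.

These arguments use the fact that whatever a gate contributes survives to the output. Reflections lack this property. A comparator passes on both $\max(a,b)$ and $a+b-\max(a,b)$, so it subtracts. Once Theorem 4 has dealt with cancellation, our count in Theorem 5 follows the weighting idea of Jerrum and Snir.

**Random Swaps:** The mean of a sequence of independent swaps is a product of T-transforms. It is classical that some doubly stochastic matrices are not such products [14]. Angel and Holroyd [1] study swap networks that produce a uniform permutation. Section 5 measures the loss that this restriction causes a learner.

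## 3 The Method

### 3.1 Reflection Samplers

A *reflection sampler* of length $m$ consists of a starting point and $m$ reflections through affine hyperplanes. Arbitrary affine maps may be placed before, between and after the reflections, and the intermediate spaces may have any finite dimension. Given coins $z\in\{0,1\}^m$, the sampler applies reflection $k$ exactly when $z_k=1$, and it ends at a matrix $h(z)\in\mathbb R^{n\times n}$. We call $z$ a *run*. The sampler is

- *sound* if every output is a permutation matrix;
- *fractionally sound* if every output is doubly stochastic;
- *complete* if every permutation matrix is an output.

Both soundness and completeness are needed for Fast-Prediction. A sampler that never outputs $M$ suffers linear regret against the constant loss $\mathbf 1\mathbf 1^\top-M$. As for soundness, the weights of XF-Hedge are entropic projections of positive vectors, so they lie in the relative interior of the formulation. Each coin is therefore either always deterministic, and can be absorbed into an affine map, or has probability strictly between 0 and 1. All remaining runs have positive probability in the first trial.

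**Lemma 1.** *The output maps of reflection samplers of length $m$ are exactly the maps given by triangular systems*

$$\kappa_k=b_k+\sum_{j<k}a_{jk}x_j,\qquad x_k=z_k\kappa_k,\qquad h(z)=C+\sum_{k=1}^m x_kD_k, \tag{1}$$

*with real numbers $a_{jk},b_k$ and real matrices $C,D_k$. Every such system has a realization whose reflection relations impose exactly the constraints $0\le x_k\le\kappa_k$.*

We call $k$ a *gate* and $\kappa_k$ its *capacity*. The gate is *active* in a run if $\kappa_k\ne0$. Capacities may be negative in individual runs.

Reflection relations alone do not guarantee soundness. Take $n^2$ gates of capacity 1, one for each matrix entry. Add $4n$ gates with $D_k=0$ whose capacities are $\pm(\text{line sum}-1)$, over all rows and columns. This is an extended formulation of $\mathcal V$ with $n^2+4n$ reflection relations, but its sampler draws the entries independently. So the remark in [15] that reflection formulations always admit fast prediction needs soundness as a hypothesis. Both examples of [15] satisfy it. We show that for $\mathcal V$ it has an exponential price.

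### 3.2 States and Splits

We identify matrix entries with edges of $K_{n,n}$ and permutation matrices with perfect matchings. We write $M(p)$ for the column matched to row $p$. Graphs are sets of edges, so they have no isolated vertices.

Fix the coefficients $a_{jk}$ and $D_k$. A *state at stage $i$* is any tuple $\sigma=(C,b_{i+1},\dots,b_m)$. Running (1) on gates $i+1,\dots,m$ with these constants gives an output $F_\sigma(z_{i+1},\dots,z_m)$, which is **linear in $\sigma$**. A state is sound, or fractionally sound, if its outputs are. Its *support graph* $G(\sigma)$ consists of the entries at which $F_\sigma$ is not identically zero.

Gate $k$ defines a state at stage $k$ and a graph:

$$\delta_k=(D_k,a_{k,k+1},\dots,a_{km}),\qquad G_k=G(\delta_k).$$

Setting the next coin to $\zeta\in\{0,1\}$ turns a state $\sigma$ at stage $i$ into its *successor*

$$\sigma^\zeta=(C,b_{i+2},\dots,b_m)+\zeta\,b_{i+1}\delta_{i+1}. \tag{2}$$

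The map $\sigma\mapsto\sigma^\zeta$ is linear and preserves soundness, and $G(\sigma)=G(\sigma^0)\cup G(\sigma^1)$.

The first observation is that an active gate isolates the vertices that it can influence.

**Lemma 2.** *Let $\sigma$ be fractionally sound, and let gate $k$ be active in a run $w$ from $\sigma$.*

*(a) $G_k\subseteq G(\sigma)$.*

*(b) If $F_\sigma(w)$ is a perfect matching, it covers every vertex of $G_k$ by an edge of $G_k$.*

*(c) If $\sigma$ is sound and $k$ is active in every run from $\sigma$, then each component of $G_k$ is a component of $G(\sigma)$.*

The main difficulty is that the effect of a gate could depend on the exponentially many histories that precede it. The next lemma rules this out whenever the gate disconnects something.

**Lemma 3.** *Let $\sigma,\tau,\sigma+\delta,\tau+\delta$ be sound states at the same stage, and let $K$ be a component of $G(\delta)$. Suppose that neither $G(\sigma)$ nor $G(\tau)$ contains $K$. Then $F_\sigma$ and $F_\tau$ agree on every edge that meets a vertex of $K$.*

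A run of a sound sampler passes through states $\sigma_0,\dots,\sigma_m$, with

$$G(\sigma_0)\supseteq G(\sigma_1)\supseteq\dots\supseteq G(\sigma_m)=h(z).$$

Let $\mathcal P_i$ be the partition of the $2n$ vertices into the components of $G(\sigma_i)$, and let $\mathcal P_{-1}$ have a single part. Every part is a union of edges of $h(z)$, so it has as many rows as columns. A *split* is a part of some $\mathcal P_{i-1}$ together with its division into two or more *pieces* by $\mathcal P_i$.

**Theorem 4.** *Over all of its runs, a sound sampler of length $m$ has at most $mn+1$ distinct splits. At most $4m+1$ of them divide a part with more than $n/3$ rows.*

## 4 Lower Bounds for Permutation Matrices

Every output is obtained by applying splits from the short list of Theorem 4. A single split of a large part is compatible with only a small fraction of all permutations. Counting gives the main result.

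**Theorem 5.** *(i) For $n\ge9$, the fraction of permutation matrices output by a sound sampler of length $m$ is at most*

$$\frac{4m+1}{\Lambda_n},\qquad\text{where}\quad \Lambda_n=\frac12\sum_{n/3<s\le n/2}s\binom ns=\Big(\frac18-o(1)\Big)n2^n.$$

*Hence a sound and complete sampler has $m\ge(\frac1{32}-o(1))\,n2^n$.*

*(ii) There is a sound and complete sampler with $m<n2^{n-1}$. Its reflection relations form an extended formulation of $\mathcal V$ on which Fast-Prediction has the correct mean.*

Part (ii) is the dynamic program over subsets of Bellman [2] and Held and Karp [6], written with reflections. It is thus optimal up to a constant factor. Much shorter samplers miss some permutation almost entirely.

**Theorem 6.** *Fix a sound sampler of length $m$, and let $q=\lceil\sqrt{n\log_2(mn+2)}\,\rceil$. There is a loss matrix in $\{0,1\}^{n\times n}$ whose repetition gives $L^*=0$ and forces regret at least $(n-4q)T$ on every learner that predicts with this sampler.*

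The learner in Theorem 6 may choose its coins in any way, even with correlations. For $m=2^{o(n)}$ the bound is $(1-o(1))nT$, and no learner ever loses more than $nT$.

One might try to escape by allowing fractional outputs and rounding them afterwards. Our proof of Theorem 4 then breaks down, but a different argument still gives an exponential bound.

**Theorem 7.** *For $n\ge40$, the fraction of permutation matrices output by a fractionally sound sampler of length $m$ is at most $(2m+1)\,2^{-\lfloor n/40\rfloor}$.*

This has two consequences outside online learning.

The first concerns formulations built from a single point in rounds. Each round takes an affine image $P$ of the previous polytope and applies reflection relations to obtain a polytope $Q$. Call the construction *invariant* if, in each round, $P\subseteq Q$ and every reflection of that round maps $Q$ into itself. This is hypothesis (1) of the construction theorem of Kaibel and Pashkovich [11, Theorem 1].

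The second concerns circuits with real inputs $\ell_e$ whose gates are binary maxima and linear combinations, with coefficients of either sign. Call such a circuit *conservative* if replacing each maximum by an arbitrary one of its two arguments never increases the output.

**Corollary 8.** *(i) An invariant construction of an extended formulation of $\mathcal V$ uses $2^{\Omega(n)}$ reflection relations.*

*(ii) A conservative circuit that computes $\max_{M\in\mathcal H}M\cdot\ell$ for all $\ell\in\mathbb R^{n\times n}$ has $2^{\Omega(n)}$ maximum gates.*

Circuits with nonnegative coefficients are conservative. So (ii) contains the Birkhoff bound of [8], up to the constant in the exponent. Conservative circuits can also subtract. For example, a sorting network followed by a weighted sum with increasing weights is conservative, because faulty comparisons still produce a permutation of the inputs.

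## 5 Fast Prediction with Row Swaps

There is another way to carry Fast-Prediction over to matrices: keep the swap network, and let each swap exchange two whole rows. A short network then generates every permutation matrix. The obstruction now lies in the means that independent coins can produce.

In each trial, a *swap learner* chooses a starting permutation, a finite sequence of transpositions, and a probability for each transposition. These choices are deterministic functions of $T$ and the past losses. It then applies the transpositions independently with the chosen probabilities. The network may be arbitrarily long and may change in every trial. A learner is *$\alpha$-competitive* if its expected loss is always at most $\alpha L^*+o(T)$, for fixed $n$.

**Theorem 9.** *Let $n\ge3$. Every $\alpha$-competitive swap learner has $\alpha\ge\lfloor(n-1)^2/4\rfloor$. There is a deterministic learner, using no swaps, with $\alpha=\lfloor(n+1)^2/4\rfloor$.*

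The lower bound rests on parity. A product of independent swaps that is almost always even must be almost deterministic. The adversary uses a face of $\mathcal V$ all of whose vertices are even.

## 6 Conclusion and Future Work

Table 1 places our results beside those of [15]. A small description of the polytope is enough for the update and projection steps of XF-Hedge to be compact. It is not enough for Fast-Prediction, even for the second order representation of permutations.

| Objects | Random operation | Result |
|---|---|---|
| Position vectors, Huffman trees | Reflections | Length $O(n\log n)$ suffices [11, 15] |
| Permutation matrices | Reflections, sound | Optimal length $\Theta(n2^n)$ |
| Permutation matrices | Reflections, fractionally sound | Optimal length $2^{\Theta(n)}$ |
| Permutation matrices | Independent row swaps, any length | Optimal competitive ratio $(1+o(1))n^2/4$ |

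*Table 1: The reach of fast prediction.*

**Other Classes.** Lemma 2 uses the fact that each vertex is covered exactly once. Spanning trees have small extended formulations but lack this property. Do they have short sound samplers?

**Stronger Samplers.** We have not optimized the constant $1/40$, and we do not know whether fractional outputs save an exponential factor. Our arguments also leave open the case in which one coin controls two reflections, and they give no bound for circuits that are not conservative.

## Appendix A. Table of Notations

| Symbol | Description |
|---|---|
| $\mathcal H$, $\mathcal V$ | Permutation matrices, and their convex hull (the doubly stochastic matrices [3]) |
| $m$, $z$, $h(z)$ | Length of the sampler, a run, and its output |
| $\kappa_k$, $D_k$ | Capacity and direction of gate $k$ |
| $F_\sigma$, $G(\sigma)$ | Output map and support graph of the state $\sigma$ |
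| $\sigma^\zeta$ | Successor of $\sigma$ when the next coin is $\zeta$ |
| $\delta_k$, $G_k$ | State shift caused by gate $k$, and its support graph |
| $V(K)$ | Vertex set of the graph $K$ |

## Appendix B. Proof of Lemma 1

A reflection has the form $y\mapsto y+\alpha(y)u$, with $u$ a fixed vector and $\alpha$ an affine function. Let $\kappa_k$ be the value of $\alpha$ at the point entering reflection $k$, and put $x_k=z_k\kappa_k$. By induction, the point after that reflection is an affine function of $x_1,\dots,x_k$. This gives (1).

Conversely, suppose the current point is $(x_1,\dots,x_{k-1})$. Use an affine map to append the pair $(\kappa_k,0)$. Let reflection $k$ exchange these two coordinates, and then discard the first of them. The remaining one equals $z_k\kappa_k$. The corresponding reflection relation, with domain $\kappa_k\ge0$, sends $(\kappa_k,0)$ to the points $(\kappa_k-x_k,x_k)$ with $0\le x_k\le\kappa_k$. A final affine map produces $h$. $\square$

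## Appendix C. Proof of Lemma 2

Write $j\to k$ if $j<k$ and $a_{jk}\ne0$. Ancestors and descendants are taken in this directed graph, and a gate does not count as its own ancestor or descendant. By (2) and linearity,

$$F_\sigma=C+\sum_{l>i}b_lz_lF_{\delta_l},\qquad F_{\delta_k}=D_k+\sum_{l>k}a_{kl}z_lF_{\delta_l}. \tag{3}$$

Expanding the second identity gives

$$F_{\delta_k}=\sum_{k=k_0\to\dots\to k_r}a_{k_0k_1}\cdots a_{k_{r-1}k_r}\;z_{k_1}\cdots z_{k_r}\,D_{k_r}. \tag{4}$$

Different chains give different multilinear monomials, and a nonzero multilinear polynomial does not vanish on the whole Boolean cube. We obtain three facts, which are also used later.

- **(F1)** Raising $z_k$ from 0 to 1 adds $\kappa_kF_{\delta_k}$ to the output. Here $\kappa_k$ depends only on coins of ancestors of $k$, and $F_{\delta_k}$ only on coins of descendants.
- **(F2)** $G_k$ is the union of the supports of $D_k$ and of the $D_l$ for descendants $l$ of $k$. In particular $G_l\subseteq G_k$ for each descendant $l$.
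- **(F3)** Changing the coins of $k$ and its descendants leaves the variables $x_l$ of all other gates unchanged. So it changes the output only on $G_k$.

Now let $e\in G_k$. Starting from $w$, change the coins of the descendants of $k$ so that $F_{\delta_k}$ is nonzero at $e$. Gate $k$ stays active. By (F1), one of the two values of $z_k$ gives a run $w'$ with $F_\sigma(w')_e\neq0$, and hence $F_\sigma(w')_e>0$. This proves (a).

For (b), let $p$ be an endpoint of $e$, and let $e'$ be the edge of $F_\sigma(w)$ at $p$. If $e'\notin G_k$, then $F_\sigma(w')_{e'}=1$ by (F3). The entries of $F_\sigma(w')$ at $p$ would then sum to more than 1, which is impossible.

Under the hypothesis of (c), part (b) applies to every run. So every edge of $G(\sigma)$ that meets $V(G_k)$ belongs to $G_k$. Together with (a), this proves (c). $\square$

## Appendix D. Proof of Lemma 3

**Step 1: segments.** Suppose $\sigma$ and $\sigma+\delta$ are sound. Insert a new first gate with capacity 1 and state shift $\delta$, so that its two successors are $\sigma$ and $\sigma+\delta$. The resulting triangular system is sound. By Lemma 2(c), each component of $G(\delta)$ is a component of $G(\sigma)\cup G(\sigma+\delta)$.

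**Step 2: parallelograms.** Put $\Delta=\tau-\sigma$. Call $\sigma,\tau,\sigma+\delta,\tau+\delta$ the *corners*, and let $U$ be the union of their support graphs. Apply Step 1 to the two sides parallel to $\delta$. It shows that each component of $G(\delta)$ is a component of $U$. The other two sides give the same conclusion for $G(\Delta)$. Hence, for any four sound corners:

$$\text{components of }G(\delta)\text{ and }G(\Delta)\text{ that share a vertex are equal.} \tag{5}$$

The lemma asserts that $G(\Delta)$ does not meet $V(K)$. Suppose it fails, and take a counterexample at the latest possible stage $i$. By (5), $K$ is a component of $G(\delta)$, of $G(\Delta)$ and of $U$.

**Step 3: every edge of $K$ is in at least three corner graphs.** Suppose the output of one corner vanishes identically at $e\in K$. At $e$, the outputs of the two neighboring corners are then $\pm F_\delta$ and $\pm F_\Delta$. These are nonnegative, and neither is identically zero. The output of the opposite corner is their sum. So $e$ is in the other three graphs.

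This excludes $i=m$. At that stage the corners are perfect matchings and $K$ is an alternating cycle. Two adjacent edges cannot each belong to three of four matchings.

**Step 4: the coin $z_{i+1}$ does not affect $F_\sigma$ or $F_\tau$ on edges meeting $V(K)$.** Suppose it affects $F_\sigma$ there; the case of $F_\tau$ is symmetric. By (F1), $b_{i+1}(\sigma)\ne0$, and $G_{i+1}$ has a component $B$ that meets $V(K)$. By Lemma 2(c), $B$ is a component of $G(\sigma)$. Since $K$ is a component of $U$, we have $B\subseteq K$. Since $G(\sigma)$ does not contain $K$, we have $B\ne K$.

By linearity,

$$b_{i+1}(\sigma)+b_{i+1}(\tau+\delta)=b_{i+1}(\tau)+b_{i+1}(\sigma+\delta).$$

So a second corner also has $b_{i+1}\ne0$, and $B$ is a component of its graph too. As $K$ is connected, some edge of $K\setminus B$ meets $V(B)$. That edge is missing from two corner graphs, contradicting Step 3.

**Step 5: a later counterexample.** Choose $\zeta$ so that $G(\delta^\zeta)$ contains an edge of $K$. The four successors under $\zeta$ are sound and form a parallelogram with sides $\delta^\zeta$ and $\Delta^\zeta$. By Step 4, $K$ is still a component of $G(\Delta^\zeta)$. By (5), it is then a component of $G(\delta^\zeta)$. Support graphs only shrink, so neither $G(\sigma^\zeta)$ nor $G(\tau^\zeta)$ contains $K$. This is a counterexample at stage $i+1$, contrary to the choice of $i$. $\square$

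## Appendix E. Proof of Theorem 4

All runs share $\sigma_0$, so stage 0 contributes at most one split.

Consider a split at stage $k\ge1$. Gate $k$ must be active, since otherwise the two successors of $\sigma_{k-1}$ coincide. By Lemma 2(c), the components of $G_k$ are components of $G(\sigma_{k-1})$. By (F1), no edge outside $G_k$ is lost at this stage. So the part being divided is $V(K)$ for a component $K$ of $G_k$.

The successor that the run did not take is $\sigma_k+\beta\delta_k$ for some $\beta\ne0$. The values of $\beta F_{\delta_k}$ are differences of permutation matrices, and they are not all zero. Hence $|\beta|$ is determined by $k$, and there are only two possible values of $\beta$.

Take two runs that divide the same $V(K)$ at stage $k$ with the same $\beta$. Let $\sigma,\tau$ be their states at stage $k$, and put $\delta=\beta\delta_k$. All four corners are sound, and neither $G(\sigma)$ nor $G(\tau)$ contains $K$. By Lemma 3, the two runs divide $V(K)$ in the same way.

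So each pair $(k,K)$ accounts for at most two splits. A part that is divided has at least two rows, so each gate has at most $n/2$ relevant components. At most two of them have more than $n/3$ rows. Both counts follow. $\square$

## Appendix F. Proof of Theorem 5

**Part (i).** Let a split $\Pi$ divide a part with $d$ rows into pieces with $d_1\ge d_2\ge\dots$ rows. A perfect matching *respects* $\Pi$ if it matches each piece within itself. Exactly $n!/\mu(\Pi)$ matchings do so, where

$$\mu(\Pi)=\frac{n!}{(n-d)!\,\prod_i d_i!}.$$

We claim that for $d>n/3$ and $u=\min\{d,\lfloor n/2\rfloor\}$,

$$\mu(\Pi)\ \ge\ \frac12\sum_{d_1<s\le u}s\binom ns. \tag{6}$$

We may assume $d_1<u$. Since $n\ge9$, we have $u\ge4$. Put $r=\min\{2,u-d_1\}$.

Among the numbers $n-d,d_1,d_2,\dots$, the largest is at most $n-u$, and the second largest is at most $d_1\le u-r$. So this partition of $n$ is majorized by $(n-u,\,u-r,\,r)$. The factorial is log-convex, and therefore

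$$\mu(\Pi)\ge\binom nu\binom ur\ge\binom nu\,\frac{u(u-d_1)}2 .$$

The last inequality is immediate for $r=1$, and it follows from $d_1\ge1$ for $r=2$. Since $s\binom ns$ increases for $s\le n/2$, we obtain (6).

For each output $M$, fix a run that produces it. Start with the whole vertex set, take its split in that run, and move to a largest piece. Repeat until the current part has at most $n/3$ rows. The matching $M$ respects every split on this chain. The intervals $(d_1,d]$ of these splits cover $(n/3,n]$. By (6), their values of $\mu$ sum to at least $\Lambda_n$.

Now sum over all outputs $M$. Each split $\Pi$ occurs for at most $n!/\mu(\Pi)$ outputs, so it contributes at most $n!$ in total. By Theorem 4, at most $4m+1$ splits occur. Thus the number of outputs is at most $(4m+1)\,n!/\Lambda_n$. The asymptotic value of $\Lambda_n$ follows from the symmetry and concentration of the binomial distribution.

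**Part (ii).** Form a directed graph on the subsets $S\subseteq\{1,\dots,n\}$, with an arc from $S$ to $S\cup\{j\}$ for each $j\notin S$. Label this arc by the matrix entry $(|S|+1,j)$. Paths from the empty set to the full set correspond to permutation matrices.

Process the subsets in order of size, giving the empty set one unit of inflow. Each arc leaving $S$, except the last, is a gate. Its capacity is the inflow of $S$ minus the flow on the earlier arcs leaving $S$. The last arc receives the remainder. Each output entry is the total flow on the arcs with that label.

This is a system of the form (1) with fewer than $n2^{n-1}$ gates. Every run routes the unit along a single path, and every path occurs. So the sampler is sound and complete.

The constraints $0\le x_k\le\kappa_k(x)$ describe the unit flows, whose image is $\mathcal V$. Given a feasible point $\bar x$, Fast-Prediction sets $z_k=1$ with probability $\bar x_k/\kappa_k(\bar x)$, where $0/0=0$. The capacity $\kappa_k$ is affine in the earlier variables and independent of $z_k$. By induction, $\mathbb E[x_k]=\bar x_k$ for every $k$. $\square$

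## Appendix G. Proof of Theorem 6

Fix a run with output $M$, and start with all edges of $M$ unmarked. While more than $q$ edges are unmarked, do the following. Take an inclusion-minimal part of the run that contains more than $q$ unmarked edges. Select its split, and mark all edges of $M$ in that part. At most $n/q$ splits are selected.

Put two vertices in the same *cell* if they belong to exactly the same pieces of the selected splits. Every edge of $M$ lies inside a cell. Two edges in one cell are either both unmarked at the end, or were marked in the same step and lie in the same piece of that step's split. By minimality, each cell has at most $q$ rows and at most $q$ columns.

The cells are determined by the selected splits. By Theorem 4, the number of cell partitions over all runs is at most $(mn+2)^{n/q}\le2^q$.

Fix one such partition, and let $M^*$ be a uniformly random perfect matching. At most $\binom n{4q}q^{4q}$ matchings of size $4q$ lie inside the cells. So the probability that $M^*$ has $4q$ or more edges inside the cells is at most

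$$\frac{q^{4q}}{(4q)!}\le(e/4)^{4q}<2^{-2q}.$$

By a union bound, some $M^*$ shares fewer than $4q$ edges with every output. Under the loss matrix $\mathbf 1\mathbf 1^\top-M^*$, the matching $M^*$ has loss 0 and every output has loss greater than $n-4q$. $\square$

## Appendix H. Proof of Theorem 7

Put $s=\lfloor n/40\rfloor$. We first show that a dense family of matchings contains two members whose union has a long cycle. The cleaning step below is a simple form of the density restoration used in lifting theorems [5].

**Lemma 10.** *Let $\mathcal A$ be a family of at least $2^{-s}n!$ perfect matchings. Let $R$ be a set of at least $n/2$ rows, and for each $p\in R$ let $N_p$ be a set of at most $s$ columns. Then there are $M,M'\in\mathcal A$ and $p\in R$ such that $M(p),M'(p)\notin N_p$ and the component of $p$ in $M\cup M'$ has more than $s$ columns.*

**Proof.** We grow two partial matchings $P_1,P_2$, both initially empty. Let $\mathcal A_i$ consist of the members of $\mathcal A$ that contain $P_i$. There are two operations.

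- *Cleaning.* While some edge outside $P_i$ belongs to at least a $4/n$ fraction of $\mathcal A_i$, add it to $P_i$.
- *Extension.* Suppose $P_i$ is clean and does not cover a vertex $v$. Let $X$ be a set of at most $n/8$ vertices on the other side. At most half of $\mathcal A_i$ matches $v$ into $X$. So some edge $vv'$ with $v'\notin X$ belongs to at least a $1/(2n)$ fraction of $\mathcal A_i$. Add this edge to $P_i$, and then clean.

Suppose $P_i$ has received $g\le s$ edges by extension and $f$ edges by cleaning, with $f+g\le n/2$. Then

$$2^{-s}n!\,(2n)^{-g}(4/n)^f\ \le\ |\mathcal A_i|\ \le\ (n-f-g)!\ \le\ n!\,(2/n)^{f+g}.$$

This gives $f\le s+2g$, so $|P_i|\le4s$. Edges are added one at a time and $4s+1\le n/2$. Hence $|P_i|\le4s$ holds throughout, provided $P_i$ is extended at most $s$ times.

Clean both matchings. They cover at most $2s$ rows at this point, so we can choose $p\in R$ covered by neither. Extend $P_2$ at $p$ to a column $c_0\notin N_p$. Extend $P_1$ at $p$ to a column $c_1\notin N_p$ that is not covered by $P_2$.

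Then, for $j=2,\dots,s$, extend $P_2$ at $c_{j-1}$ to a row not covered by $P_1$, and extend $P_1$ at that row to a column $c_j$ not covered by $P_2$.

Each matching is extended $s$ times, and each excluded set has at most $5s\le n/8$ vertices. The columns $c_0,\dots,c_s$ are distinct, because $P_2$ covers all the earlier ones when $c_j$ is chosen. They are all connected to $p$ in $P_1\cup P_2$. Any $M\in\mathcal A_1$ and $M'\in\mathcal A_2$ satisfy the lemma. $\square$

**Classes.** Call a gate $k$ *large* if $G_k$ has a component with more than $s$ columns, and fix one such component $K_k$. Call the other gates *small*.

For each permutation matrix $M$ that is an output, fix a run $z^M$ producing it. Classify $M$ by the last large gate $k$ that is active in $z^M$, together with the sign of $(1-2z^M_k)\kappa_k(z^M)$. Matchings with no active large gate form one more class, for which we put $k=0$.

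There are at most $2m+1$ classes. It suffices to show that each class $\mathcal A$ has at most $2^{-s}n!$ members. Note that for $M\in\mathcal A$, every gate after $k$ that is active in $z^M$ is small.

If $k\ge1$, Lemma 2(b) shows that every $M\in\mathcal A$ matches $V(K_k)$ within itself. So $K_k$ has $d>s$ rows and $d$ columns. If $d<n/2$, then $|\mathcal A|\le n!/\binom nd\le2^{-s}n!$, as required.

Otherwise let $R$ be the set of rows of $K_k$. For $k=0$, let $R$ be the set of all rows.

**The sets $N_p$.** For $k=0$, put $N_p=\emptyset$. For $k\ge1$ and $p\in R$, fix an edge $e\in G_k$ at $p$. Choose a longest chain $k=k_0\to\dots\to k_r$ with $(D_{k_r})_e\ne0$. By (4), its monomial has maximum degree in the polynomial $(F_{\delta_k})_e$, so it survives any fixing of the other coins. Hence:

$$\text{for any values of the other coins, some values of }z_{k_1},\dots,z_{k_r}\text{ make }(F_{\delta_k})_e\ne0. \tag{7}$$

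By (F2), the graphs $G_{k_i}$ form a decreasing sequence and all contain $e$. Take the first small gate on the chain, and let $N_p$ be the set of columns in the component of $p$ in its graph. If the chain has no small gate, put $N_p=\emptyset$. In both cases $|N_p|\le s$.

If some $k_i$ with $i\ge1$ is active in $z^M$ for an $M\in\mathcal A$, then $k_i$ is small, and Lemma 2(b) gives $M(p)\in N_p$.

**Merging two runs.** Suppose $|\mathcal A|>2^{-s}n!$, and take $M,M',p$ from Lemma 10. Since $s\ge1$, we have $M(p)\ne M'(p)$.

Let $J$ be the set of gates $j$ with $p\in V(G_j)$. By (F2), $J$ is closed under taking ancestors, and row $p$ of the output depends only on the $x_j$ with $j\in J$. Suppose a run agrees with $z^M$ on those gates of $J$ that are active in $z^M$. By induction along $J$, it has the same values $\kappa_j$ and $x_j$ as $z^M$ for all $j\in J$. So its output agrees with $M$ in row $p$. The same holds for $M'$.

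No gate $j\in J$ after $k$ is active in both $z^M$ and $z^{M'}$. Such a gate would be small. By Lemma 2(b), the component of $p$ in $M\cup M'$ would then lie in a component of $G_j$, and so would have at most $s$ columns.

We can therefore choose coins $w$ for the gates after $k$ that agree with each of $z^M$ and $z^{M'}$ on its active gates in $J$.

If $k=0$, then row $p$ of $h(w)$ agrees with both $M$ and $M'$. This is a contradiction.

Let $k\ge1$. Since $M(p),M'(p)\notin N_p$, the gates $k_1,\dots,k_r$ are inactive in both runs. By (7), we may also require $F_{\delta_k}(w)_e\ne0$.

The output of the run $(z_1^M,\dots,z_k^M,w)$ agrees with $M$ in row $p$. Flipping coin $k$ adds a positive multiple of $\varepsilon F_{\delta_k}(w)$, where $\varepsilon$ is the sign of the class. The result is again doubly stochastic. So row $p$ of $\varepsilon F_{\delta_k}(w)$ sums to zero and is nonnegative outside column $M(p)$.

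The same argument for $M'$ shows that this row is nonnegative outside column $M'(p)$. As $M(p)\ne M'(p)$, the whole row is nonnegative, and hence it is zero. This contradicts $F_{\delta_k}(w)_e\ne0$. $\square$

## Appendix I. Proof of Corollary 8

**Part (i).** Use the reflections and affine maps of the construction as a sampler. By invariance and induction on the rounds, every output lies in $\mathcal V$.

A reflection relation sends a point to a convex combination of that point and its mirror image. So every point of $\mathcal V$ is a convex combination of outputs, and every vertex of $\mathcal V$ is itself an output. The sampler is fractionally sound and complete, and Theorem 7 applies.

**Part (ii).** Write $\max(a,b)=a+\max(0,b-a)$, and number the $m$ maximum gates in reverse topological order. Let $z_k$ record which argument is selected at gate $k$. The circuit then has the form

$$y_k=z_k\Big(D_k\cdot\ell+\sum_{l>k}a_{kl}y_l\Big),\qquad\text{output}=C\cdot\ell+\sum_kb_ky_k.$$

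By (3), its output is $h(z)\cdot\ell$ for the triangular system with these coefficients.

The circuit is conservative, so $h(z)\cdot\ell\le\max_MM\cdot\ell$ for all $z$ and $\ell$. By separation, $h(z)\in\mathcal V$.

For each $M$, the inputs on which $M$ is the unique maximizer form a nonempty open set. Some pattern $z$ is the true pattern of selections on a subset of positive measure. For that pattern, $h(z)=M$. So the system is fractionally sound and complete, and Lemma 1 and Theorem 7 apply. $\square$

## Appendix J. Proof of Theorem 9

**Lower bound.** Partition $\{1,\dots,n\}$ into $\{o\}$, $A$ and $B$, with $N=|A||B|=\lfloor(n-1)^2/4\rfloor$. Call the entries

$$(a,a),\quad(b,b),\quad(o,a),\quad(a,b),\quad(b,o)\qquad(a\in A,\ b\in B)$$

*allowed*. Call a permutation allowed if it uses only allowed entries. Every nontrivial cycle of allowed entries has the form $o\to a\to b\to o$, and $(o,o)$ is not allowed. So the allowed permutations are exactly the $N$ three-cycles $(o\,a\,b)$. All of them are even.

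In a given trial, let $\pi$ be the learner's random permutation and let $p_k$ be its swap probabilities. Let $\pi_0$ be the result when every coin takes its more likely value, with ties broken arbitrarily. Let $\phi$ be the probability that $\pi$ is not allowed. Then

$$\Pr[\pi=\pi_0]\ \ge\ \prod_k\max(p_k,1-p_k)\ \ge\ \prod_k|1-2p_k|\ =\ |\mathbb E\,\mathrm{sgn}(\pi)|\ \ge\ 1-2\phi .$$

The adversary puts loss 1 on every entry that is not allowed. If $\pi_0=(o\,a\,b)$ is allowed, it also puts loss $1/3$ on the entry $(a,b)$. All other losses are 0.

If $\pi_0$ is allowed, the expected loss is at least $\phi+(1-2\phi)/3\ge1/3$. If it is not allowed, then $\phi\ge\Pr[\pi=\pi_0]\ge1-2\phi$, so the expected loss is again at least $1/3$.

The learner's networks depend only on past losses, so this loss sequence can be fixed in advance. In each trial, the $N$ allowed permutations have total loss at most $1/3$. Hence $L^*\le T/(3N)$, while the learner loses at least $T/3$. This forces $\alpha\ge N$.

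**Upper bound.** Put $\alpha=\lfloor(n+1)^2/4\rfloor$. We use the classical fact (see [13]) that every doubly stochastic matrix $W$ satisfies $M\le\alpha W$ entrywise for some $M\in\mathcal H$.

To see this, suppose the entries of size at least $1/\alpha$ contain no perfect matching. By Hall's theorem, there is an $r\times r'$ submatrix with $r+r'=n+1$ all of whose entries are smaller than $1/\alpha$. Its entries sum to less than $rr'/\alpha\le1$. But in a doubly stochastic matrix they sum to at least $r+r'-n=1$.

Run PermELearn [7]. Its doubly stochastic matrices $W_t$ depend only on past losses and satisfy $\sum_tW_t\cdot\ell_t\le L^*+o(T)$. In trial $t$, predict a permutation matrix $M_t\le\alpha W_t$. The losses are nonnegative, so the total loss is at most $\alpha L^*+o(T)$. $\square$
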